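\documentclass[10pt,leqno]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}

\title[A Short Convergence Proof for Certified CR-DRS]{Certified Curvature-Recycling Douglas--Rachford Splitting: A Short Proof of Global Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the composite problem
\[
    \min_x f(x)+g(x),
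\]
with $f$ smooth and strongly convex and $g$ convex, Maharramov's certified curvature-recycling Douglas--Rachford splitting (CR-DRS) spends a bounded number of gradients on each proximal subproblem of $f$.  Its main convergence theorem gives a two-state error recursion and a linear rate under a small-gain condition.

We give a short, self-contained proof of that theorem with the same constants.  A mean Hessian reduces every estimate on $f$ to an eigenvalue bound.  One inequality then places the next outer iterate in an explicit ball, and both rows of the recursion are obtained from that ball.  No cocoercivity, fixed-point theorem, or convergence theory for the exact method is used.  The same proof shows that every inner budget is sufficient if the relaxation parameter is small enough.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The problem of interest is
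\begin{equation}
\label{eq:problem}
    \min_{x\in\Hcal} f(x)+g(x),
\end{equation}
in the setting of Maharramov \cite{Maharramov2026}.  The real Hilbert space $\Hcal$ has finite dimension.  The function $f$ is of class $C^2$, $\sigma$-strongly convex, and $\beta$-smooth, with $0<\sigma\le\beta$.  The function $g$ is proper, closed, and convex.  Appendix~\ref{app:general} removes the restriction on the dimension and the need for second derivatives.

Fix $\gamma>0$ and $\alpha>0$.  Let $P_{\gamma h}z$ be the minimizer of $\gamma h+\frac12\norm{\cdot-z}^2$.  Relaxed Douglas--Rachford splitting (DRS) iterates the map
\begin{equation}
\label{eq:T}
    Tz:=z+2\alpha\bigl(P_{\gamma g}(2p-z)-p\bigr),
    \qquad p=P_{\gamma f}z.
\end{equation}
Computing $p$ means solving
\begin{equation}
\label{eq:S}
    Sp=z,
    \qquad S:=I+\gamma\grad f.
\end{equation}
Certified CR-DRS solves this equation only approximately.  It uses either one tested quasi-Newton candidate or a fixed number of gradient steps.  The main result of \cite{Maharramov2026}, Theorem~3.1 there, proves linear convergence of this scheme under a small-gain condition.

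The original argument first establishes that $T$ is a contraction and then treats the algorithm as a perturbation of $T$.  The first stage carries most of the work.  It passes through the Baillon--Haddad theorem, a sector inequality, an enlarged sector fitted to the desired rate, and Banach's theorem.  We instead compare the inexact step directly with the minimizer.  The only information needed about $f$ is that $Su-Sv=G(u-v)$ for a self-adjoint $G$ with spectrum in a known interval.

This note makes two contributions.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
    \item We prove every assertion of \cite[Theorem~3.1]{Maharramov2026} from this identity, the optimality condition for \eqref{eq:problem}, and monotonicity of $\partial g$.
    \item We observe that the proof yields a weaker sufficient condition when $\alpha<1$.  The original condition forces the inner contraction factor below $1/3$.  The new one admits any factor below $1$, provided $\alpha$ is small enough.
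\end{enumerate}

Three bodies of earlier work enter the argument.  The algorithm, the theorem, and the two-state formulation are from \cite{Maharramov2026}.  Related analyses of an outer process coupled to a contractive inner one appear in \cite{ZanelliTranDinhDiehl2021,CarnevaleEtAl2026}.  The use of reflections in DRS goes back to Lions and Mercier \cite{LionsMercier1979}.  The constants $\delta$ and $\rho$ below are due to Giselsson and Boyd \cite{GiselssonBoyd2017}, who derive them by conjugate duality and cocoercivity; a geometric approach to such bounds is given in \cite{RyuHannahYin2022}.  Finally, the mean Hessian is a classical tool for gradient descent \cite[Sec.~1.4]{Polyak1987}.  A version without second derivatives appears in \cite{LarssonMichelusi2025}, and \cite[Sec.~4]{Maharramov2026} uses a mean Hessian for local analysis.  The closest precedent for our eigenvalue bound is \cite[Eq.~(13)]{PatrinosStellaBemporad2014}, which bounds the Jacobian of $2P_{\gamma f}-I$.  We claim none of these tools as new, only the shorter route to the theorem and the resulting weaker condition.

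Section~\ref{sec:method} specifies the iteration and records the mean-Hessian identity.  Section~\ref{sec:global} contains the theorem and its proof.  Section~\ref{sec:relaxation} treats under-relaxation and compares the two proofs.  The appendices supply the optimality condition and the extension to general smooth functions.

\section{The certified iteration and its mean Hessian}
\label{sec:method}

\subsection{Notation and constants}

Throughout, $\theta_Q\in(0,1)$ and the integer $b\ge1$ are fixed.  Put
\begin{equation}
\label{eq:constants}
\begin{gathered}
    m:=1+\gamma\sigma,
    \qquad L:=1+\gamma\beta,
    \qquad L_p:=\frac1m,
    \qquad c:=2\alpha,\\
    \delta:=\max\left\{\frac{\gamma\beta-1}{\gamma\beta+1},
                       \frac{1-\gamma\sigma}{1+\gamma\sigma}\right\}
           =\max\left\{1-\frac2L,\ \frac2m-1\right\}\in[0,1),\\
    \rho:=|1-\alpha|+\alpha\delta,
    \qquad \theta_G:=\frac{L-m}{L+m},
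    \qquad \theta:=\max\{\theta_Q,\theta_G^b\}\in(0,1).
\end{gathered}
\end{equation}
We write $\varrho$ for the spectral radius.  Convergence is $R$-linear if the error is $O(q^k)$ for some $q<1$.  The first-order optimality condition (Fact~\ref{fact:optimality}) gives
\begin{equation}
\label{eq:prox}
    P_{\gamma f}=S^{-1},
    \qquad
    y=P_{\gamma g}w\iff w-y\in\gamma\partial g(y).
\end{equation}

\subsection{The fixed-budget iteration}

In Algorithm~\ref{alg:certified} the candidate is arbitrary.  Certified CR-DRS \cite[Algorithm~2.1]{Maharramov2026} is the special case in which the candidate comes from a transported BFGS or symmetric-rank-one model, and the further tests are a direction test and an Armijo test.  The anchor called $a_{k-1}$ there is $x_{k-1}$ here.

\begin{algorithm}[ht]
\caption{Certified inexact DRS}
\label{alg:certified}
\begin{algorithmic}[1]
\REQUIRE Points $z_0,x_{-1}\in\Hcal$.
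\FOR{$k=0,1,2,\ldots$}
\STATE Choose a candidate $\widehat x_k$.
\IF{$\norm{S\widehat x_k-z_k}\le\frac mL\theta_Q\norm{Sx_{k-1}-z_k}$ and any further tests pass}
    \STATE Put $x_k=\widehat x_k$.
\ELSE
    \STATE Obtain $x_k$ from $x_{k-1}$ by $b$ steps $u\mapsto u-\frac{2}{m+L}(Su-z_k)$.
\ENDIF
\STATE Put $y_k=P_{\gamma g}(2x_k-z_k)$ and $z_{k+1}=z_k+2\alpha(y_k-x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The mean-Hessian identity}

\begin{lemma}[Mean Hessian]
\label{lem:mean}
For all $u,v\in\Hcal$ there is a self-adjoint $G$ with spectrum in $[m,L]$ such that $Su-Sv=G(u-v)$.  Consequently,
\begin{gather}
    m\norm{u-v}\le\norm{Su-Sv}\le L\norm{u-v},
    \label{eq:bilipschitz}\\
    \norm{2G^{-1}-I}\le\delta,
    \qquad
    \norm{I-\tfrac{2}{m+L}G}\le\theta_G.
    \label{eq:spectral}
\end{gather}
\end{lemma}

\begin{proof}
Take $G=I+\gamma\int_0^1\grad^2f(v+t(u-v))\,dt$ and use $\sigma I\preceq\grad^2f\preceq\beta I$.  Each eigenvalue $\lambda\in[m,L]$ satisfies $|2/\lambda-1|\le\delta$ and $|1-2\lambda/(m+L)|\le\theta_G$.
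\end{proof}

\section{Global convergence by direct comparison with the minimizer}
\label{sec:global}

The following statement contains \cite[Theorem~3.1]{Maharramov2026}.

\begin{theorem}[Global linear convergence]
\label{thm:global}
Let $f$ and $g$ be as in Section~\ref{sec:introduction}, and suppose $\rho<1$.  Then $T$ has a unique fixed point $z_\star$, and $x_\star=P_{\gamma f}z_\star$ is the unique solution of \eqref{eq:problem}.  Along any run of Algorithm~\ref{alg:certified}, the errors
\[
    A_k:=\norm{z_k-z_\star},
    \qquad
    E_k:=\norm{x_k-P_{\gamma f}z_k}
\]
satisfy, componentwise,
\begin{equation}
\label{eq:recursion}
    \begin{bmatrix}A_{k+1}\\E_{k+1}\end{bmatrix}
    \le M\begin{bmatrix}A_k\\E_k\end{bmatrix},
    \qquad
    M:=\begin{bmatrix}
        \rho & c\\
        \theta L_p(1+\rho) & \theta(1+cL_p)
    \end{bmatrix}.
\end{equation}
Moreover, $\varrho(M)<1$ if and only if
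\begin{equation}
\label{eq:small-gain}
    \theta<\frac{1-\rho}{(1-\rho)(1+cL_p)+cL_p(1+\rho)}.
\end{equation}
In that case $z_k\to z_\star$ and $x_k\to x_\star$ $R$-linearly, with errors $O(\varrho(M)^k)$.
\end{theorem}

\subsection{Proof step 1: the outer iterate lands in a ball}

Let $x_\star$ be the unique solution of \eqref{eq:problem}, given by Fact~\ref{fact:optimality}, and \emph{define} $z_\star:=Sx_\star$.  Then
\begin{equation}
\label{eq:star}
    x_\star=P_{\gamma f}z_\star,
    \qquad
    x_\star-z_\star=-\gamma\grad f(x_\star)\in\gamma\partial g(x_\star).
\end{equation}

\begin{lemma}[Ball estimate]
\label{lem:ball}
Let $x,z\in\Hcal$ be arbitrary and let $y=P_{\gamma g}(2x-z)$.  Then
\begin{equation}
\label{eq:ball}
    \norm{z-z_\star+2(y-x)}
    \le\delta\norm{z-z_\star}+2\norm{x-P_{\gamma f}z}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=y-x_\star$ and $d=(2x-z-y)-(x_\star-z_\star)$.  By \eqref{eq:prox}, \eqref{eq:star}, and monotonicity of $\partial g$, we have $\ip ad\ge0$.  Hence $\norm{a-d}\le\norm{a+d}$.  For $p=P_{\gamma f}z$, Lemma~\ref{lem:mean} gives $z-z_\star=G(p-x_\star)$, and so
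\[
    a-d=z-z_\star+2(y-x),
    \qquad
    a+d=(2G^{-1}-I)(z-z_\star)+2(x-p).
\]
Now apply \eqref{eq:spectral}.
\end{proof}

\subsection{Proof step 2: both inner branches reduce the error}

\begin{lemma}[Inner estimate]
\label{lem:inner}
With $p_k:=P_{\gamma f}z_k$, we have $\norm{x_k-p_k}\le\theta\norm{x_{k-1}-p_k}$.
\end{lemma}

\begin{proof}
Recall that $z_k=Sp_k$.  For an accepted candidate, \eqref{eq:bilipschitz} gives
\[
    m\norm{x_k-p_k}\le\norm{Sx_k-z_k}
    \le\tfrac mL\theta_Q\norm{Sx_{k-1}-z_k}
    \le m\theta_Q\norm{x_{k-1}-p_k}.
\]
Otherwise each of the $b$ steps replaces $u-p_k$ by $(I-\frac2{m+L}G)(u-p_k)$, where $G$ belongs to the pair $u,p_k$.  By \eqref{eq:spectral}, the total factor is at most $\theta_G^b$.
\end{proof}

\subsection{Proof step 3: the ball gives both rows of the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{The fixed point.}  By \eqref{eq:prox} and \eqref{eq:star}, $P_{\gamma g}(2x_\star-z_\star)=x_\star$, so $Tz_\star=z_\star$.  If $Tz=z$, then \eqref{eq:ball} applies with $y=x=P_{\gamma f}z$.  It reads $\norm{z-z_\star}\le\delta\norm{z-z_\star}$, so $z=z_\star$.

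\emph{The recursion.}  Apply \eqref{eq:ball} to $(x_k,z_k)$ and multiply by $\alpha$:
\[
    \norm{z_{k+1}-\bigl((1-\alpha)z_k+\alpha z_\star\bigr)}
    \le\alpha\delta A_k+cE_k.
\]
The center of this ball is at distance $|1-\alpha|A_k$ from $z_\star$ and at distance $\alpha A_k$ from $z_k$.  Therefore
\begin{equation}
\label{eq:row1}
    A_{k+1}\le\rho A_k+cE_k,
    \qquad
    \norm{z_{k+1}-z_k}\le\alpha(1+\delta)A_k+cE_k.
\end{equation}
By \eqref{eq:bilipschitz}, $\norm{p_{k+1}-p_k}\le L_p\norm{z_{k+1}-z_k}$.  Lemma~\ref{lem:inner} now gives
\begin{equation}
\label{eq:row2}
    E_{k+1}\le\theta\bigl(E_k+\norm{p_{k+1}-p_k}\bigr)
    \le\theta L_p\alpha(1+\delta)A_k+\theta(1+cL_p)E_k.
\end{equation}
Since $\alpha\le1+|1-\alpha|$, we have $\alpha(1+\delta)\le1+\rho$.  This proves \eqref{eq:recursion}.

\emph{The rate.}  Let $(s,t)$ be the second row of $M$, so $s,t>0$.  The characteristic polynomial $\chi(\lambda)=(\lambda-\rho)(\lambda-t)-cs$ is negative at $\rho$.  It therefore has real roots $\lambda_-<\rho<\lambda_+$.  Their sum is positive, so $\varrho(M)=\lambda_+$.  Since $\lambda_-<\rho<1$,
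\begin{equation}
\label{eq:criterion}
    \varrho(M)<1\iff\chi(1)>0\iff(1-\rho)t+cs<1-\rho.
\end{equation}
Substituting $s$ and $t$ turns the last inequality into \eqref{eq:small-gain}.  The eigenvalues are distinct, so $M^k=O(\lambda_+^k)$.  The entries of $M$ are nonnegative, so \eqref{eq:recursion} can be iterated to give $A_k+E_k=O(\lambda_+^k)$.  Finally, $\norm{x_k-x_\star}\le E_k+L_pA_k$ by \eqref{eq:bilipschitz}.
\end{proof}

\begin{corollary}[Number of gradients]
\label{cor:count}
Suppose $\rho<1$ and \eqref{eq:small-gain} holds.  As $\varepsilon\downarrow0$, certified CR-DRS attains $A_k+E_k\le\varepsilon$ within
\[
    (b+1)\frac{\log(1/\varepsilon)}{\log(1/\varrho(M))}+O(1)
\]
evaluations of $\grad f$.
\end{corollary}

\begin{proof}
We have $A_k+E_k=O(\varrho(M)^k)$.  Each outer iteration evaluates one gradient at the candidate and at most $b$ more.
\end{proof}

\section{Consequences of the direct argument}
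\label{sec:relaxation}

\subsection{Under-relaxation with an arbitrary inner budget}

For $\alpha<1$, estimate \eqref{eq:row2} is stronger than the second row of \eqref{eq:recursion}.  Keeping it gives an explicit instance of the familiar principle of timescale separation; compare \cite{CarnevaleEtAl2026}.

\begin{corollary}[A weaker sufficient condition]
\label{cor:relaxation}
Let $0<\alpha\le1$ and suppose
\begin{equation}
\label{eq:relaxed}
    4\alpha\theta<m(1-\delta)(1-\theta).
\end{equation}
Then $z_k\to z_\star$ and $x_k\to x_\star$ $R$-linearly.  For any $b\ge1$ and $\theta_Q\in(0,1)$, this holds for all sufficiently small $\alpha$.
\end{corollary}

\begin{proof}
Here $1-\rho=\alpha(1-\delta)>0$.  By \eqref{eq:row1} and \eqref{eq:row2}, the rate argument above applies with $s=\theta\alpha(1+\delta)/m$ and $t=\theta(1+2\alpha/m)$.  For these values,
\[
    \chi(1)=(1-\rho)(1-t)-cs
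    =\alpha\left[(1-\delta)(1-\theta)-\frac{4\alpha\theta}{m}\right]>0.
\]
The last claim follows because $m$, $\delta$, and $\theta$ do not depend on $\alpha$.
\end{proof}

For $\alpha\le1$, condition \eqref{eq:small-gain} rearranges to $4\theta<m(1-\delta)(1-\theta)$.  This is \eqref{eq:relaxed} without the factor $\alpha$.  It forces $\theta<1/3$, since $m(1-\delta)\le2m/L\le2$.  The extra freedom in \eqref{eq:relaxed} has a price: the guaranteed rate exceeds $\rho$, which tends to $1$ as $\alpha\downarrow0$.

\subsection{Scope of the simplification}

Table~\ref{tab:comparison} lists the parts of the original proof that are no longer needed.  We retain from \cite{Maharramov2026} the estimate for an accepted candidate, the triangle inequality that starts \eqref{eq:row2}, and the test $\det(I-M)>0$.  The inequality $\norm{a-d}\le\norm{a+d}$ in Lemma~\ref{lem:ball} is the usual reflection argument.  The local superlinear results of \cite{Maharramov2026} are separate statements and are not addressed here.

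\begin{table}[ht]
\centering
\caption{Ingredients of the proof in \cite{Maharramov2026} and their replacements.}
\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.57\textwidth}p{0.37\textwidth}@{}}
\toprule
Original ingredient & Replacement\\
\midrule
Baillon--Haddad theorem, sector inequality, and enlarged sector (Fact~C.2, Lemma~C.3, Theorem~C.4)
& The eigenvalue bounds \eqref{eq:spectral}\\[1mm]
Description of the fixed-point set, contraction of $T$, and Banach's theorem (Proposition~B.1, Theorem~C.5)
& The definition $z_\star=Sx_\star$, with uniqueness from \eqref{eq:ball}\\[1mm]
Comparison with an exact DRS step (Lemma~3.3)
& Direct use of \eqref{eq:ball}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The global theorem for certified CR-DRS can be proved without first analyzing exact DRS.  Between any two points the smooth term acts as a quadratic, so its constants are eigenvalue bounds.  Monotonicity of $\partial g$ then confines the next iterate to a ball.  Measuring that ball from the solution controls the outer error, and measuring it from the current iterate controls the inner error.  The second measurement also shows that under-relaxation can compensate for a weak inner solver.

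\appendix

\section{The optimality condition}
\label{app:optimality}

In both appendices, $\Hcal$ may be any real Hilbert space.  Recall that $w\in\partial\psi(x)$ means $\psi(y)\ge\psi(x)+\ip{w}{y-x}$ for all $y$.  Adding two such inequalities shows that $\partial\psi$ is monotone.  The following textbook fact is the one that makes proximal maps well defined; see \cite[Chs.~11 and~27]{BauschkeCombettes2017}.

\begin{fact}
\label{fact:optimality}
Let $h:\Hcal\to\R$ be differentiable and strongly convex, and let $\psi$ be proper, closed, and convex.  Then $h+\psi$ has exactly one minimizer.  A point $x$ is that minimizer if and only if $-\grad h(x)\in\partial\psi(x)$.
\end{fact}

\begin{proof}
Since $\psi$ has a continuous affine minorant, $h+\psi$ is coercive.  It is also proper, closed, and strictly convex, so it has exactly one minimizer $x$.  For $t\in(0,1]$ and any $y$, minimality and convexity of $\psi$ give
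\[
    0\le h(x+t(y-x))-h(x)+t\bigl(\psi(y)-\psi(x)\bigr).
\]
Dividing by $t$ and letting $t\downarrow0$ yields $-\grad h(x)\in\partial\psi(x)$.  For the converse, add this subgradient inequality to the gradient inequality for $h$.
\end{proof}

\section{Smooth functions without second derivatives}
\label{app:general}

Assume only that $f$ is differentiable and that $\grad f$ is $\sigma$-strongly monotone and $\beta$-Lipschitz.  Finite dimension and second derivatives were used only in Lemma~\ref{lem:mean}.  We verify that lemma under the weaker assumptions, so all results above remain valid.  For the finite-dimensional statement, see also \cite{LarssonMichelusi2025}.

First let $\dim\Hcal<\infty$.  Let $f_\varepsilon$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin.  Then $\grad f_\varepsilon$ is an average of translates of $\grad f$.  It is therefore $\sigma$-strongly monotone and $\beta$-Lipschitz, and it differs from $\grad f$ by at most $\beta\varepsilon$.  For fixed $u,v$, Lemma~\ref{lem:mean} applied to $f_\varepsilon$ gives an operator $G_\varepsilon$.  The self-adjoint operators with spectrum in $[m,L]$ form a compact set.  Any cluster point $G$ of $G_\varepsilon$ as $\varepsilon\downarrow0$ satisfies $Su-Sv=G(u-v)$.

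In general, let $V=\operatorname{span}\{u,v,\grad f(u),\grad f(v)\}$.  The gradient of $f|_V$ is the orthogonal projection of $\grad f$ onto $V$.  It satisfies the same two bounds and agrees with $\grad f$ at $u$ and $v$.  Construct $G$ on $V$ as above and extend it by $mI$ on $V^\perp$.  The bounds \eqref{eq:bilipschitz} and \eqref{eq:spectral} follow as before.

\begin{thebibliography}{99}

\bibitem{BauschkeCombettes2017}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed., Springer, 2017.

\bibitem{CarnevaleEtAl2026}
G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli,
\emph{Timescale separation through the lens of operator theory},
arXiv:2608.02443, 2026.

\bibitem{GiselssonBoyd2017}
P.~Giselsson and S.~Boyd,
\emph{Linear convergence and metric selection for Douglas--Rachford splitting and ADMM},
IEEE Trans. Automat. Control \textbf{62} (2017), 532--544.

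\bibitem{LarssonMichelusi2025}
E.~G. Larsson and N.~Michelusi,
\emph{Unified analysis of decentralized gradient descent: a contraction mapping framework},
arXiv:2503.14353, 2025.

\bibitem{LionsMercier1979}
P.-L. Lions and B.~Mercier,
\emph{Splitting algorithms for the sum of two nonlinear operators},
SIAM J. Numer. Anal. \textbf{16} (1979), 964--979.

\bibitem{Maharramov2026}
M.~Maharramov,
\emph{Curvature recycling Douglas--Rachford splitting: transported quasi-Newton models for expensive smooth proximal subproblems},
arXiv:2607.22895, 2026.

\bibitem{PatrinosStellaBemporad2014}
P.~Patrinos, L.~Stella, and A.~Bemporad,
\emph{Douglas--Rachford splitting: complexity estimates and accelerated variants},
Proc. 53rd IEEE Conference on Decision and Control, 2014; arXiv:1407.6723.

\bibitem{Polyak1987}
B.~T. Polyak,
\emph{Introduction to Optimization},
Optimization Software, New York, 1987.

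\bibitem{RyuHannahYin2022}
E.~K. Ryu, R.~Hannah, and W.~Yin,
\emph{Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry},
Math. Program. \textbf{194} (2022), 569--619.

\bibitem{ZanelliTranDinhDiehl2021}
A.~Zanelli, Q.~Tran-Dinh, and M.~Diehl,
\emph{A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control},
Automatica \textbf{134} (2021), 109901.

\end{thebibliography}

\end{document}
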